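# A computational threshold at $R_0=1$ for agent-based models of disease transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agent-based models of disease transmission follow every member of a population on a contact network, while the data are often just reported case counts. We ask when the likelihood can be estimated, and the latent states sampled, at a cost polynomial in the population size and the time horizon, on data generated by the model itself. For the monotone susceptible-infected-susceptible model with identical agents on networks of bounded degree, the answer changes at $R_0=1$. When $R_0\le1$, importance sampling succeeds in polynomial time. For every $R_0>1$, no polynomial-time algorithm succeeds, under a standard assumption that holds if factoring is hard. The lower bound follows from an unconditional universality theorem: any statistical model simulated by small branching programs can be turned into an epidemic curve, with efficient transformations in both directions. In particular, the counts can determine a covariate effect, or the arrival of a second wave, about which no efficient method does better than guessing.

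## 1 Introduction

### 1.1 The cost of inference for agent-based models

An agent-based model with $N$ individuals is easy to simulate, but its likelihood is a sum over exponentially many configurations. Ju et al. (2021) set out to replace this exponential cost by a polynomial one, for epidemics on networks observed through aggregated counts. They designed auxiliary and controlled particle filters for use within particle MCMC (Andrieu et al., 2010). Later work on individual-level observations includes the proposals of Rimella et al. (2023) and the approximate likelihood of Rimella et al. (2025). Each particle in these filters has polynomial cost. This leaves open whether polynomially many particles, or any other algorithm, can reach a prescribed accuracy.

Existing lower bounds concern the worst case. Approximate inference in Bayesian networks is NP-hard (Dagum and Luby, 1993). For epidemics on networks, hardness is known for computing infection probabilities (Shapiro and Delgado-Eckert, 2012), for several forecasting probabilities (Rosenkrantz et al., 2022), and for finding the most likely cascade given pooled tests (Mishra et al., 2026). These results rely on high precision, on very unlikely events, or on adversarial data. They do not exclude a method that works whenever the model is well specified.

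Hardness on typical data is tied to cryptography (Impagliazzo and Levin, 1990). Gupta et al. (2024) proved it for posterior sampling with diffusion priors, where a neural network is available to evaluate a one-way function. In our setting there is one noisy monotone rule with fixed rates, contacts are undirected, and one number is observed per time step. We show that this is enough as soon as $R_0>1$. The resulting threshold is reminiscent of the one for the hard-core model (Weitz, 2006; Sly, 2010). To our knowledge it is the first for inference from epidemic counts.

### 1.2 Agent-based models of disease transmission on networks

We use the susceptible-infected-susceptible (SIS) model of Ju et al. (2021, Section 3). Agents $n\in[1:N]$ form an undirected network, with neighbourhoods $\mathcal N(n)$ and degrees $\mathcal D(n)\ge1$. The initial states $X_0^n\sim\mathrm{Ber}(\alpha_0)$ are independent. Given $X_{t-1}=x$, the states $X_t^n$ are independent Bernoulli variables with probabilities

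$$
\alpha^n(x)=\begin{cases}\lambda\,\mathcal D(n)^{-1}\sum_{n'\in\mathcal N(n)}x^{n'},&x^n=0,\\ 1-\gamma,&x^n=1.\end{cases}\tag{1}
$$

With $I_t=\sum_nX_t^n$, the observations are conditionally independent with

$$
Y_t\mid X_t\sim\mathrm{Bin}(I_t,\rho),\qquad t\in[0:T].\tag{2}
$$

The basic reproductive number is $R_0=\lambda/\gamma$. Throughout, $\lambda,\gamma,\rho\in(0,1)$ are fixed rationals with $\lambda+\gamma\le1$. This condition makes the dynamics monotone, and holds whenever the time step is short enough.

An *instance* consists of a network, a rational $\alpha_0$ and a horizon $T$. Write $X=X_{0:T}$ and $Y=Y_{0:T}$, and let $p(y)$ be the likelihood. An algorithm may be randomized. It receives the instance and data $Y\sim p$, and polynomial time refers to $N$, $T$ and the bit length of $\alpha_0$. The *smoothing error* of an output $\hat X$ is the total variation (TV) distance between the laws of $(\hat X,Y)$ and $(X,Y)$. This is the average distance between the law of $\hat X$ given $Y$ and the smoothing distribution.

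A *branching program* is a directed acyclic graph in which each internal node reads one input bit to choose its successor, and each terminal node gives an output bit. Programs of polynomial size cover Boolean formulas of polynomial size and computations in logarithmic space.

**Assumption 1** (pseudorandom generators). There are maps $G_k:\{0,1\}^k\to\{0,1\}^{k+1}$, with output bits computed by branching programs of size polynomial in $k$, such that every family of polynomial-size circuits distinguishes the image of a uniform input from a uniform string with advantage $k^{-\omega(1)}$.

By Haitner et al. (2013), this holds if some function computed by polynomial-size formulas is one-way against polynomial-size circuits. It therefore holds if such circuits cannot factor products of two random primes; see also Applebaum et al. (2006).

**Theorem 1.1.**

(a) *Let $R_0\le1$. For every $\Delta$ and $\varepsilon>0$ there is a polynomial-time algorithm that, on all instances with degrees at most $\Delta$, returns an unbiased estimator $\hat p$ with $\mathbb E|\hat p/p(Y)-1|\le\varepsilon$ and a trajectory with smoothing error at most $\varepsilon$.*

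(b) *Let $R_0>1$ and let Assumption 1 hold. There are $\Delta$ and $c>0$ such that no polynomial-time algorithm satisfies*

$$
\mathbb P\big(|\log\hat p-\log p(Y)|\le N^c\big)\ge0.99
$$

*on all instances with degrees at most $\Delta$. Likewise, none has smoothing error at most $0.99$ on all of them.*

In part (b) the agents are identical and all parameters are known. The network is the only departure from the fully connected model, whose likelihood can be computed exactly in polynomial time.

Section 2 treats $R_0\le1$. Section 3 states the universality theorem behind part (b) and describes its construction. Section 4 gives consequences for parameter inference and prediction, and Section 5 discusses limitations. The appendices contain the proofs.

## 2 SIS model at or below the threshold

Draw $X^{(1)},\dots,X^{(P)}$ independently from the latent process, and set

$$
\hat p=\frac1P\sum_{i=1}^Pw(X^{(i)}),\qquad w(x)=\prod_{t=0}^T\mathrm{Bin}\Big(Y_t;\sum_nx_t^n,\rho\Big).
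$$

Let $\hat X$ be one of these trajectories, chosen with probability proportional to its weight, or arbitrarily if all weights vanish. The estimator is unbiased and costs $\mathcal O(PNT)$ operations on networks of bounded degree. Theorem 1.1(a) thus follows from the next result.

**Proposition 2.1.** *Let $\lambda\le\gamma$ and let all degrees be at most $\Delta$. For each $\varepsilon>0$ there is $C=C(\lambda,\gamma,\rho,\Delta,\varepsilon)$ such that, for $P\ge N^C$ and any $T$, both $\mathbb E|\hat p/p(Y)-1|$ and the smoothing error of $\hat X$ are at most $\varepsilon$.*

The proof is in Appendix A. The epidemic ends within $\mathcal O(\log N)$ steps, which alone would give $P=N^{\mathcal O(\log N)}$. The polynomial bound comes from the inequality $\mathrm{Var}(I_t)\le C\,\mathbb E[I_t]$, which holds uniformly over these networks and makes each observation cost a constant factor.

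## 3 SIS model above the threshold

### 3.1 Universality

A *simulator* is a map $f(\theta,\xi)$ from a parameter $\theta\in\{0,1\}^a$ and a string $\xi$ of uniform bits to a string of output bits, each given by a branching program. Its size is the number of inputs plus the total size of the programs. Examples include a random graph with or without a planted clique, and the product of two random integers.

We let $\theta$ act on an instance through disjoint groups of agents $A_1,\dots,A_a$, in one of two ways. For each $i$ with $\theta_i=0$:

- **version 1** deletes a specified set of edges inside $A_i$;
- **version 2** lowers the infection rate of the agents in $A_i$ from $\lambda$ to $\gamma/2$.

**Theorem 3.1.** *Let $R_0>1$. There is $\Delta$ with the following property. For every simulator $f$ and $\varepsilon>0$, there are an instance with degrees at most $\Delta$, groups and edges as above, deterministic circuits $\mathrm{Lat}$ and $\mathrm{Dec}$, and a randomized circuit $\mathrm{Enc}$, such that for every $\theta$, in either version,*

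$$
\mathrm{TV}\Big((\mathrm{Lat}(X),Y),\ \big(\xi,\mathrm{Enc}(f(\theta,\xi))\big)\Big)\le\varepsilon,\tag{3}
$$

$$
\mathbb P\big(\mathrm{Dec}(Y)\ne f(\theta,\mathrm{Lat}(X))\big)\le\varepsilon.\tag{4}
$$

*All these objects, including $N$ and $T$, have size polynomial in $1/\varepsilon$ and the size of $f$. A randomized algorithm constructs them in polynomial time with probability at least $1-\varepsilon$.*

The theorem uses no unproved assumption. By (4), the counts reveal the output of the simulator. By (3), they reveal essentially nothing else about $\theta$ or $\xi$. The two experiments are therefore close in Le Cam's sense through efficient maps, which is the notion of reduction used by Ma and Wu (2015) and Brennan et al. (2018).

### 3.2 Networks of cells

Put $\eta=(\lambda-\gamma)/7$, and fix an even integer $d\ge4$ with

$$
\lambda d/(d+3)\ge\lambda-\eta,\qquad 2\sqrt{d-1}+1\le\eta d/2.
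$$

Let $m$ be a large power of two exceeding $1/\varepsilon$ and the size of $f$. By Alon (2021, Theorem 1.3), one can construct in polynomial time a $d$-regular graph $H$ on $m$ vertices whose nontrivial eigenvalues are at most $2\sqrt{d-1}+1$ in absolute value.

Our networks are specified by a *skeleton*, which is a graph of maximum degree three. Each of its vertices, called a *cell*, is replaced by a copy of $H$, and corresponding agents in adjacent cells are joined. Thus $\Delta=d+3$. Distances are measured in the skeleton. A *tube* of length $h$ is a path $v_0,\dots,v_h$ of cells that all have degree two. We use the scales

$$
R=m^5,\qquad q=m^K,\qquad L=q^{12},
$$

where $K$ is a large integer constant. From here on, $C$ denotes constants that depend only on $\lambda,\gamma,\rho$. We choose $K$ large compared with them, and then take $m$ large.

Appendix B establishes two facts. First, soon after the infection reaches a region, its state there depends only on recent and nearby randomness. Second, there is $\nu\in[1,R]$ such that crossing a tube of length $h\le2L$ takes $\nu h$ steps, up to an error of $m^Cq^8$.

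### 3.3 Construction

Infection naturally computes a logical OR. The next lemma shows that it is enough to count true ORs. It builds on the randomized encodings of Ishai and Kushilevitz (2002).

**Lemma 3.1.** *One can construct in polynomial time at most $m^C$ gates, each an OR of one, two or three of the variables $\theta_1,\dots,\theta_a,x_1,\dots,x_M$, and divide them into classes $j\in[1:J]$, where $M,J\le m^C$, so that the following holds. Let $b_j(\theta,x)$ count the true gates in class $j$. There are polynomial-time maps $\mathrm{lat}$ and $\mathrm{dec}$ with*

$$
\mathrm{dec}(b(\theta,x))=f(\theta,\mathrm{lat}(x)).
$$

*If the $x_i$ are independent $\mathrm{Ber}(\pi)$ variables, with $\pi\le1/2$ bounded away from zero, then $(\mathrm{lat}(x),b(\theta,x))$ is within $m^{-2}$ in TV of $(\xi,\mathrm{enc}(f(\theta,\xi)))$. Here $\mathrm{enc}$ runs in polynomial time with access to $\mathrm{Ber}(\pi)$ draws.*

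Let $\mathrm{Tree}(w)$ be the complete binary tree with $w$ leaves, with every edge subdivided into $R$ edges. A *junction* is a path with one cell for each tube attached to it. Put $\Lambda=\lfloor L/(2J+2)\rfloor$. The skeleton has three kinds of parts.

1. Each $x_i$ has an *ordinary source*. This is a copy of $\mathrm{Tree}(q^{42})$ together with a *stem*, which is a tube of $q$ cells attached to its root. The other end of the stem is attached to the junction of $x_i$. We add $(m^3M)^2$ *dummy* ordinary sources, whose junctions lead nowhere.
2. Each $\theta_i$ has a *large source*, built in the same way from $\mathrm{Tree}(mq^{42})$. A further tube of $q$ cells, the *barrier*, lies between its stem and its junction. The group $A_i$ consists of the agents in the barrier. Version 1 deletes the edges between its two middle cells.
3. Each gate has a junction, joined to the junction of each of its inputs by a tube of length $L$. A gate in class $j$ is also joined, by a tube of length $j\Lambda$, to the root of its own copy of $\mathrm{Tree}(q^{16})$, called its *beacon*.

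Choose $\alpha_0$ so that an ordinary source has on average $1/2$ initial infections. Set

$$
T=\lfloor7\nu L/4\rfloor,\qquad t_j=\nu(L+j\Lambda),\quad j\in[0:J+1].
$$

The bit $x_i$ records whether an outbreak takes hold in its source. The beacons of true gates in class $j$ become infected near time $t_j$, so the prevalence then rises in proportion to $b_j$. Infection also travels backwards from the gates, but the observations end before it reaches a false input.

The main difficulty is that the prevalence contains unwanted information, such as the ignition time of each beacon. The scales are chosen so that reporting noise hides this information while leaving $b$ visible. Up to factors $m^C$, they are as follows.

| Quantity | Order |
|---|---|
| $\ell^2$-norm over time of the counts in tubes and junctions | $q^{18}$ |
| $\ell^2$-norm over time of the effect of ignition delays | $q^{20}$ |
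| Standard deviation of one report | $q^{21}$ |
| Noise after averaging between $t_j$ and $t_{j+1}$ | $q^{15}$ |
| Contribution of one beacon | $q^{16}$ |

Fluctuations of order $\sqrt N$ also conceal network structure in the lower bounds of Mossel and Sridhar (2024). Appendix C proves Lemma 3.1 and Theorem 3.1.

## 4 Parameter inference and prediction

Theorem 1.1(b) follows by applying Theorem 3.1 to a pseudorandom generator. One might hope to escape it with methods that avoid the likelihood, such as approximate Bayesian computation or neural posterior estimation. The next result covers those methods as well.

**Proposition 4.1.** *Let $R_0>1$ and let Assumption 1 hold. There is a sequence of bounded-degree instances, each with a known group of agents, in which the only unknown is whether that group has infection rate $\lambda$ or $\gamma/2$, and such that:*

1. *under either value, the maximum likelihood estimator is correct with probability tending to one;*
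2. *for every polynomial-time test, the two error probabilities sum to $1-o(1)$.*

In the parametrization of Ju et al. (2021), the unknown is the coefficient in $\beta_\lambda$ of one binary covariate, such as vaccination status. A similar gap arises in forecasting, with no unknown parameter.

**Proposition 4.2.** *Under the same assumptions, there are $c>0$ and a sequence of bounded-degree instances, in which a known region starts free of infection, such that the event $E=\{Y_{2T}\ge cN\}$ satisfies:*

1. *$c\le\mathbb P(E)\le1-c$, whereas $\max_{t\le T}Y_t/N\to0$ in probability;*
2. *$\mathbb P(E\mid Y_{0:T})-\mathbb 1_E\to0$ in probability;*
3. *every polynomial-time forecast $F(Y_{0:T})\in\{0,1\}$ has $\mathbb P(F=1\mid E)-\mathbb P(F=1\mid E^c)\to0$.*

The observed curve thus determines whether a second wave will infect a positive fraction of the population, yet every efficient forecast is asymptotically independent of the outcome. Both propositions and Theorem 1.1(b) are proved in Appendix D.

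## 5 Discussion

Under Assumption 1, no choice of proposal distributions can give the particle filters of Ju et al. (2021) a polynomial guarantee on all bounded-degree networks when $R_0>1$, even with correct parameters and well-specified data. Such a guarantee has to restrict the networks, the horizon or the observation scheme.

The hard networks are designed, and the polynomials in the construction have high degree. Our results therefore do not say that any particular empirical network is hard. The degree bound must grow as $\lambda$ decreases to $\gamma$, because the proof of Proposition 2.1 still applies when $(1+\lambda-\gamma)^2<1+(1-\gamma)\lambda^2/\Delta^3$.

We have not determined the threshold for a given degree bound. Nor have we treated $\lambda+\gamma>1$, exact reporting, or the susceptible-infected-recovered model. In the last of these, a region cannot stay infected, so beacons would need a different design.

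## References

Alon, N. (2021). Explicit expanders of every degree and size. *Combinatorica* 41.

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72.

Applebaum, B., Ishai, Y. and Kushilevitz, E. (2006). Cryptography in NC⁰. *SIAM J. Comput.* 36.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Dagum, P. and Luby, M. (1993). Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* 60.

Durrett, R. and Griffeath, D. (1982). Contact processes in several dimensions. *Z. Wahrsch. Verw. Gebiete* 59.

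Ganesh, A., Massoulié, L. and Towsley, D. (2005). The effect of network topology on the spread of epidemics. *INFOCOM*.

Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.

Haitner, I., Reingold, O. and Vadhan, S. (2013). Efficiency improvements in constructing pseudorandom generators from one-way functions. *SIAM J. Comput.* 42.

Harris, T. E. (1978). Additive set-valued Markov processes and graphical methods. *Ann. Probab.* 6.

Impagliazzo, R. and Levin, L. (1990). No better ways to generate hard NP instances than picking uniformly at random. *FOCS*.

Ishai, Y. and Kushilevitz, E. (2002). Perfect constant-round secure computation via perfect randomizing polynomials. *ICALP*.

Ju, N., Heng, J. and Jacob, P. E. (2021). Sequential Monte Carlo algorithms for agent-based models of disease transmission. arXiv:2101.12156.

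Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Mishra, R., Adiga, A. and Vullikanti, A. (2026). Reconstructing network outbreaks under group surveillance. arXiv:2602.11419.

Mossel, E. and Sridhar, A. (2024). Finding super-spreaders in network cascades. *COLT*.

Rimella, L., Jewell, C. and Fearnhead, P. (2023). Approximating optimal SMC proposal distributions in individual-based epidemic models. arXiv:2206.05161.

Rimella, L., Whiteley, N., Jewell, C., Fearnhead, P. and Whitehouse, M. (2025). Scalable calibration of individual-based epidemic models through categorical approximations. arXiv:2501.03950.

Rosenkrantz, D. J., Vullikanti, A., Ravi, S. S., Stearns, R. E., Levin, S., Poor, H. V. and Marathe, M. V. (2022). Fundamental limitations on efficiently forecasting certain epidemic measures in network models. *Proc. Natl. Acad. Sci.* 119.

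Shapiro, M. and Delgado-Eckert, E. (2012). Finding the probability of infection in an SIR network is NP-hard. *Math. Biosci.* 240.

Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC*.

## A Importance sampling at or below the threshold

### A.1 Graphical representation

All the appendices use the following representation, in the manner of Harris (1978). Give each point $(n,t)$ with $t\ge1$ an independent *mark*. It is a recovery with probability $\gamma$, a contact with $n'$ with probability $\lambda/\mathcal D(n)$ for each $n'\in\mathcal N(n)$, and blank otherwise.

The arrow from $(n,t-1)$ to $(n,t)$ is open unless this mark is a recovery. The arrow from $(n',t-1)$ to $(n,t)$ is open if the mark is a contact with $n'$. Set $X_t^n=1$ when an open path leads to $(n,t)$ from an agent infected at time zero. This process has the transitions (1).

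The *forward cluster* of a set of points at time $s$ consists, at each later time, of the agents reached from it by open paths. The *backward cluster* is defined by following open arrows in reverse.

### A.2 Decay and variance

**Lemma A.1.** *Let $\lambda\le\gamma$, let degrees be at most $\Delta$, and put $r=1-(1-\gamma)\lambda^2/\Delta^3$. After $k$ steps, the forward cluster of a point has expected size at most $\Delta r^{\lfloor k/2\rfloor}$. Moreover,*

$$
\mathrm{Var}(I_t)\le\frac{2\Delta}{1-r}\,\mathbb E[I_t].
$$

*Proof.* Give each agent a weight equal to its degree. The expected total weight of the endpoints of the open arrows leaving $(n,s)$ is

$$
(1-\gamma)\mathcal D(n)+\sum_{n'\in\mathcal N(n)}\mathcal D(n')\frac{\lambda}{\mathcal D(n')}=(1-\gamma+\lambda)\mathcal D(n)\le\mathcal D(n).
$$

The same bound holds after two steps, with endpoints counted once per path. With probability at least $(1-\gamma)\lambda^2/\Delta^2$, agent $n$ has no recovery mark at the first step and a fixed neighbour contacts $n$ at both steps. That neighbour is then counted twice. Hence the cluster has expected weight at most $r\mathcal D(n)$ after two steps. The cluster of a set is the union of the clusters of its points, so iteration proves the first claim.

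For the variance, let $h_s(x)=\mathbb E[I_t\mid X_s=x]$. Let $e_n(x)\ge0$ be the decrease in $h_s(x)$ when $x^n$ is set to zero. If $x^n=1$, this is the expected number of agents reached from $n$ and from no other infected agent. Consequently,

$$
e_n(x)\le\Delta r^{\lfloor(t-s)/2\rfloor},\qquad\sum_ne_n(x)\le h_s(x).
$$

The coordinates of $X_s$ are independent given $X_{s-1}$. The Efron–Stein inequality, used as for self-bounding functions (Boucheron et al., 2013, Chapter 3), gives

$$
\mathbb E\big[\mathrm{Var}(h_s(X_s)\mid X_{s-1})\big]\le\mathbb E\Big[\sum_ne_n(X_s)^2\Big]\le\Delta r^{\lfloor(t-s)/2\rfloor}\,\mathbb E[I_t],
$$

with no conditioning when $s=0$. Since $(h_s(X_s))_{s\le t}$ is a martingale ending at $I_t$, the left sides sum to $\mathrm{Var}(I_t)$. ∎

### A.3 Proof of Proposition 2.1

By Lemma A.1 there is $\tau_0=\mathcal O(\log N)$ with $\mathbb P(I_{\tau_0}>0)\le\varepsilon$. Put $\tau=\min(\tau_0,T)$, $\bar I_t=\mathbb E[I_t]$ and $s_t=(1+\bar I_t)^{1/2}$. Define

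$$
Q(y)=\prod_{t\le\tau}\frac1{4s_t}\Big(1+\frac{|y_t-\rho\bar I_t|}{s_t}\Big)^{-2}\prod_{\tau<t\le T}\mathbb 1(y_t=0).
$$

Comparison with an integral shows that $Q$ has total mass at most one. Hence $Q(Y)\le p(Y)/\varepsilon$ with probability at least $1-\varepsilon$.

Let $\zeta_t=(|I_t-\bar I_t|+|Y_t-\rho\bar I_t|)/s_t$. Lemma A.1 gives $\mathbb E[\zeta_t]\le C$, so the average $\bar\zeta$ over $t\le\tau$ is at most $C/\varepsilon$ with probability at least $1-\varepsilon$. We also have

$$
\mathrm{Bin}(Y_t;I_t,\rho)\le C(1+I_t)^{-1/2},\qquad s_t(1+I_t)^{-1/2}\le1+\zeta_t.
$$

On the event $I_{\tau_0}=0$, it follows that

$$
\frac{w(X)}{Q(Y)}\le\prod_{t\le\tau}4C(1+\zeta_t)^3\le\{4C(1+\bar\zeta)^3\}^{\tau+1}.
$$

Thus $\mathbb P(w(X)/p(Y)>\Gamma)\le3\varepsilon$ for some $\Gamma=N^{\mathcal O(1)}$, with an exponent that may depend on $\varepsilon$.

We finish with the truncation argument of Chatterjee and Diaconis (2018). Let $W=w(X^{(1)})/p(Y)$. Then $\mathbb E[W\mid Y]=1$, and a change of measure gives $\mathbb E[W\mathbb 1(W>\Gamma)]\le3\varepsilon$. The truncated weight $W\mathbb 1(W\le\Gamma)$ has conditional variance at most $\Gamma$. Therefore

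$$
\mathbb E|\hat p/p(Y)-1|\le6\varepsilon+(\Gamma/P)^{1/2}.
$$

For $\varphi$ with values in $[0,1]$, the average of the terms $\varphi(X^{(i)},Y)w(X^{(i)})/p(Y)$ has mean $\mathbb E[\varphi(X,Y)]$. It differs from its self-normalized version by at most $|\hat p/p(Y)-1|$. The same bound therefore holds for the smoothing error. Rescaling $\varepsilon$ completes the proof. ∎

## B Epidemics on networks of cells

Here $\lambda>\gamma$, networks have at most $q^{44}$ agents, and times are at most $q^{13}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cm}$ for some $c>0$ and all large $m$. This property survives union bounds over polynomially many events.

For agents with infection rate $\lambda$, each contact mark has probability at least $\kappa=\lambda/(d+3)$. Note that $\lambda-\eta\le\kappa d\le1$.

### B.1 Growth within a cell

Expansion is a classical source of long survival (Ganesh et al., 2005). We need it in both directions of time.

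**Lemma B.1.** *Let $S$ be a set of $k\in[1:\lceil\eta m\rceil]$ agents in a cell with infection rate $\lambda$. After one step, its forward cluster contains at least $k+1$ agents of that cell with probability at least $1-e^{-\eta^2k/4}$. The same holds for its backward cluster.*

*Proof.* Let $d_S(n)$ count the neighbours of $n$ in $S$, for $n$ in the cell. The eigenvalue bound and $k/m\le2\eta$ give

$$
\sum_{n\in S}d_S(n)\le\frac{dk^2}m+\frac{\eta dk}2\le3\eta dk,\qquad\sum_nd_S(n)^2\le\frac{d^2k^2}m+\frac{\eta^2d^2k}4\le3\eta d^2k.
$$

An agent in $S$ stays in either cluster with probability $1-\gamma$. An agent $n\notin S$ joins the forward cluster with probability at least $\kappa d_S(n)$. It joins the backward cluster with probability at least

$$
1-(1-\kappa)^{d_S(n)}\ge\kappa d_S(n)-\kappa^2d_S(n)^2/2.
$$

Since $\sum_nd_S(n)=dk$, both expected sizes are at least $(1-\gamma+\kappa d-5\eta)k\ge(1+\eta)k$.

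The forward size is a sum of independent indicators, so Chernoff's bound applies. The backward size is a function of $k$ independent marks, each of which changes it by at most two, so McDiarmid's inequality applies. ∎

### B.2 Local equilibrium

Fix a connected set $U$ of cells with infection rate $\lambda$. Let $X^U$ be the epidemic defined by open paths confined to $U$. For $t\ge R$, set $Z_t^{U,n}=1$ if an open path in $U$ runs from time $t-R$ to $(n,t)$. We omit $U$ when paths are unrestricted.

We have $X^U\le X$, and for $t\ge R$ also $X^U_t\le Z^U_t$ and $X_t\le Z_t$. The variable $Z_t^{U,n}$ depends only on marks within distance $R$ of $n$ during the last $R$ steps. In the rest of this appendix, paths and distances are taken in $U$, and a cell is called infected if it contains an agent infected in $X^U$.

**Lemma B.2.**

(i) *The forward cluster of a point survives $R$ steps with probability at least a constant $c_0>0$.*

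*The following hold w.o.p., for all cells $v,v'\in U$ and all times.*

(ii) *For $t\ge R$, each cell has at least $\eta m$ agents with $Z_t^{U,n}=1$. The forward cluster of the whole cell $v$ meets $v'$ after $m^2\mathrm{dist}(v,v')$ steps.*

(iii) *If $v$ is infected at time $t\ge R$, then $X^U_{t'}=Z^U_{t'}$ on $v'$ for all $t'\ge t+R\{R+\mathrm{dist}(v,v')\}$.*

*Proof.* Say that a cluster *occupies* a cell if it contains at least $\eta m$ of its agents. By Lemma B.1, an occupied cell stays occupied at the next step w.o.p. Applying the lemma successively to subsets of sizes $1,2,\dots$ shows that a cluster meeting a cell occupies it within $m-1$ steps with conditional probability at least

$$
c_1=\prod_{k\ge1}(1-e^{-\eta^2k/4})>0.
$$

This gives (i). Such a cluster also occupies a given adjacent cell within $m$ steps with conditional probability at least $\kappa c_1$.

Make $m$ successive attempts of $m$ steps each, and take a union bound. Then w.o.p. the forward and backward clusters of all points and of all whole cells have three properties:

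- they never cease to occupy a cell;
- if they survive $m^2$ steps, they then occupy a cell, necessarily within distance $m^2$ of their origin;
- $m^2$ steps after occupying a cell, they occupy all its neighbours in $U$.

This gives (ii).

For (iii) we join a forward cluster to a backward one, as in proofs of complete convergence (Durrett and Griffeath, 1982). Suppose that a forward cluster occupies a cell at time $s$, with set $S$, and a backward cluster occupies it at time $s+1$, with set $S'$. These sets are independent of the marks at time $s+1$. By the eigenvalue bound, the number of adjacent pairs in $S\times S'$ is at least

$$
d|S||S'|/m-\tfrac12\eta d\sqrt{|S||S'|}\ge\eta^2dm/2.
$$

At least $\eta^2m/2$ agents of $S'$ therefore have a neighbour in $S$. Each contacts one independently with probability at least $\kappa$. Hence, w.o.p., any two points whose clusters are in this position are joined by an open path.

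Now let $v$ be infected at time $t\ge R$. There is then an infected point at time $t-R$, within distance $R$ of $v$, whose forward cluster survives $R$ steps. This cluster occupies $v'$ at all times from

$$
t-R+m^2+m^2\{m^2+R+\mathrm{dist}(v,v')\}
$$

onwards. If $n\in v'$ and $Z_{t'}^{U,n}=1$, the backward cluster of $(n,t')$ occupies $v'$ at time $t'-m^2-m^4$. For $t'$ as in (iii), this is strictly later than the displayed time. The two points are thus joined, and $X_{t'}^{U,n}=1$. ∎

### B.3 Passage times

**Lemma B.3.** *Let $\delta=R^3q^8$. There is $\nu\in[1,R]$, not depending on the skeleton, such that the following hold w.o.p. for every tube $v_0,\dots,v_h$ in $U$ with $h\le2L$, and all starting times up to $q^{13}/2$.*

(i) *Every open path from $v_0$ to $v_h$ inside the tube takes at least $\nu h-\delta$ steps.*

(ii) *If $v_0$ is infected at time $t\ge R$, then $v_h$ is infected at some time in $[t,t+\nu h+\delta]$.*

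*Proof.* Put $\ell=q^4$ and $k=\lfloor h/\ell\rfloor\le2q^8$. Consider open paths confined to $v_{i\ell},\dots,v_{(i+1)\ell}$ that start in $v_{i\ell}$ at or after time $s$. Let $s+F_i(s)$ be their earliest arrival time in $v_{(i+1)\ell}$, with $F_i(s)$ truncated at $R\ell$. By Lemma B.2(ii), applied to this segment, the truncation is w.o.p. never used.

The law of $F_i(s)$ does not depend on $i$, $s$ or the tube. Define $\nu=\mathbb E[F_i(s)]/\ell$, which lies in $[1,R]$.

For deterministic $\sigma_0$ and $g\ge0$, let $\sigma_{i+1}=\sigma_i+F_i(\sigma_i)+g$. These are stopping times for the marks, so the variables $F_i(\sigma_i)$ are independent and identically distributed. Hoeffding's inequality gives, w.o.p.,

$$
\Big|\sum_{i<k}F_i(\sigma_i)-\nu k\ell\Big|\le R\ell\sqrt{km}\le R\sqrt{2m}\,q^8.\tag{5}
$$

We take a union bound over $\sigma_0$ and $g\in\{0,2R^2\}$.

For (i), let $g=0$ and let $\sigma_0$ be the starting time of the path. Between its last visit to $v_{i\ell}$ before first reaching $v_{(i+1)\ell}$, and that arrival, the path is confined to the segment. By induction it cannot reach $v_{i\ell}$ before time $\sigma_i$. Now use (5) and $\nu(h-k\ell)\le R\ell$.

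For (ii), let $g=2R^2$ and $\sigma_0=t+g$. We claim that $v_{i\ell}$ is infected at time $\sigma_i-g$, which is true for $i=0$. The path realizing $F_i(\sigma_i)$ lasts at least $\ell\ge R$ steps. Its point $R$ steps after the start has $Z^U=1$ and lies within distance $R$ of $v_{i\ell}$. By Lemma B.2(iii) and the induction hypothesis, this point is infected. So is the end of the path, which proves the claim for $i+1$.

Finally, Lemma B.2(ii)–(iii) carries the infection from $v_{k\ell}$ to $v_h$ in $R(R+\ell)$ further steps. The total excess over $\nu h$ is at most $R\sqrt{2m}\,q^8+2R^2k+R(R+\ell)\le\delta$. ∎

## C Universality

We twice use the following bound. If $V\sim\mathrm{Bin}(M_0,\pi)$ with $\pi$ bounded away from zero and one, then

$$
\mathrm{TV}(V,V+k)\le Ck/\sqrt{M_0}.\tag{6}
$$

For $k=1$, unimodality shows that the left side is the largest binomial probability. The general case follows from the triangle inequality.

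### C.1 Proof of Lemma 3.1

We use a theorem of Ishai and Kushilevitz (2002); see also Applebaum et al. (2006, Section 4). Given branching programs for $f(z)$, one can construct in polynomial time a map $\hat f(z,u)$ with these properties:

- its coordinates are polynomials of degree at most three in $(z,u)$ over $\mathbb F_2$;
- a polynomial-time algorithm recovers $f(z)$ from $\hat f(z,u)$, for every $u$;
- a polynomial-time algorithm, given only $f(z)$, samples from the law of $\hat f(z,u)$ with $u$ uniform.

Take $z=(\theta,\xi)$. Replace each bit of $\xi$ and $u$ by the sum modulo two of $m$ fresh variables $x_i$, and let $\mathrm{lat}(x)$ be the resulting $\xi$. These bits are independent, and each is within $(1-2\pi)^m$ of uniform. The degree is still at most three.

Expand each coordinate of $\hat f$ in the complemented variables $1+\theta_i$ and $1+x_i$. Every nonconstant monomial is one plus an OR of at most three variables. Place the ORs from coordinate $j$ in class $j$, and let $b_j^0$ count the true ones. Coordinate $j$ then equals $b_j^0$ plus a known constant, modulo two.

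Let $g\ge1$ bound the number of gates so far. Add to each class $M_0=(m^3g)^2$ fresh variables, each with two one-input gates. Then $b_j=b_j^0+2V_j$, with independent $V_j\sim\mathrm{Bin}(M_0,\pi)$. The parities of $b$ determine $\hat f$, and hence $f$. This defines $\mathrm{dec}$.

By (6), conditionally on the earlier variables, $b$ is within $Cm^{-3}$ in TV of the vector with coordinates $(b_j^0\bmod2)+2V_j$. Accordingly, $\mathrm{enc}$ samples $\hat f$ given the value of $f$, deduces the parities, and adds independent copies of $2V_j$. ∎

### C.2 Sources and beacons

A copy of $\mathrm{Tree}(w)$ has between $w$ and $2Rw$ cells. For the values of $w$ that we use, its depth is at most $Rm$, and its balls of radius $2R$ have $\mathcal O(R)$ cells. At most $m^Cq^{16}$ agents lie outside the trees of the sources, and $\alpha_0\le q^{-42}$. Except with probability $q^{-2}$, all initial infections are therefore in those trees.

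For a source with cell set $U_i$, let $B_t^i$ count the infections in $X_t^{U_i}$. Call the source *active* if $B_R^i>0$, and put $B_t=\sum_iB_t^i$. The processes $B^i$ are independent, and their laws do not depend on $\theta$.

For ordinary sources these processes are identically distributed. By Lemma B.2(i), their probability $\pi$ of being active lies in $[c_0(1-e^{-1/2}),1/2]$. Let $x=(x_1,\dots,x_M)$ be the activity indicators of the ordinary sources other than the dummies.

A large source contains $m$ disjoint copies of $\mathrm{Tree}(q^{42})$. The epidemics confined to these copies are independent, and each survives $R$ steps with probability bounded below. Thus w.o.p. all large sources are active, and so is at least one dummy.

When the initial infections are in the trees, Lemma B.2(iii) shows that, w.o.p., every active source satisfies

$$
X_t^{U_i}=Z_t^{U_i}\quad\text{on its tree for }t\ge q,\text{ and on all of }U_i\text{ for }t\ge q^2.\tag{7}
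$$

In particular, Lemma B.2(ii) gives $B_t\ge q^{42}$ and $I_t\ge q^{42}$ for $t\ge q$.

**Lemma C.1.** *With probability at least $1-1/q$, the statements above hold, and so do the following, for all $t\le T$.*

(i) *$I_t=B_t$ for $t\le q$, and $X_t=X_t^{U_i}$ on the tree of every source.*

(ii) *The beacons of false gates contain no infection.*

(iii) *The beacon of a true gate in class $j$ contains no infection before $t_j-3\delta$, and satisfies $X_t=Z_t$ after $t_j+3\delta$.*

*Proof.* First, no open path crosses a barrier with $\theta_i=0$. This is immediate in version 1. In version 2, the expected number of open paths of $q-1$ steps inside the barrier that end at a given point is at most $(1-\gamma/2)^{q-1}$. So w.o.p. there are none.

An open path from an initial infection that lasts at least $R$ steps starts in an active source. To reach the junction of a false variable or a false gate, it must cross at least two tubes of length $L$, during disjoint time intervals. By Lemma B.3(i), this takes at least $2\nu L-2\delta>T$ steps. This proves (ii), and shows that no infection enters an inactive source from outside.

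No path from an initial infection can leave its source in the first $q$ steps. After that, (7) gives

$$
X_t^{U_i}\le X_t\le Z_t=Z_t^{U_i}=X_t^{U_i}
$$

on the tree of an active source. The first equality holds because the stem is longer than $R$. This proves (i).

A path to a beacon in class $j$ must cross a tube of length $L$ and then one of length $j\Lambda$. It cannot arrive before $t_j-2\delta$.

Conversely, choose a true input of the gate. Let $U$ consist of the source of that input, the beacon, and the barrier, junctions and tubes between them. There are polynomially many such sets, so Appendix B applies to all of them at once. The source is infected at time $R$. Use Lemma B.3(ii) for the two long tubes, and Lemma B.2(ii)–(iii) for the remaining parts, including the beacon. Those parts take at most $m^Cq\le\delta$ steps in total. Hence $X^U_t=Z^U_t=Z_t$ on the beacon after $t_j+3\delta$. Since $X^U_t\le X_t\le Z_t$, this proves (iii). ∎

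### C.3 Proof of Theorem 3.1

**Approximating the prevalence.** The sum of $Z_t^n$ over a beacon has a mean that depends neither on the beacon nor on $t\ge R$. Let $\mu$ be this mean, rounded to an integer. Lemma B.2(ii) gives $\mu\ge q^{16}$. Cells more than $2R$ apart contribute independently, so the variance of the sum is at most $m^Cq^{16}$. Define

$$
\phi_t(b)=\mu\sum_{j=1}^Jb_j\mathbb 1(t\ge t_j),\qquad e_t=I_t-B_t-\phi_t(b(\theta,x)).
$$

On the event of Lemma C.1, $e_t=0$ for $t\le q$. Afterwards there are three contributions to $e_t$. We bound their $\ell^2$-norms over $[0:T]$, using $T\le2Rq^{12}$.

- Tubes and junctions contain at most $m^Cq^{12}$ agents. They contribute at most $m^Cq^{18}$.
- Each beacon has at most $m^Cq^{16}$ agents, and Lemma C.1 leaves it uncontrolled for at most $6\delta+1$ steps. These steps contribute at most $m^Cq^{20}$.
- The deviations from $\mu$ of the sums of $Z_t^n$ over beacons have total expected squared norm at most $m^Cq^{28}$. By Markov's inequality, their norm is at most $q^{20}$ except with probability $1/q$.

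Thus $\|e\|_2\le m^Cq^{20}$ with probability at least $1-2/q$.

**Hiding the error.** Since

$$
\frac{\mathrm{Bin}(y;i,\rho)}{\mathrm{Bin}(y;i+1,\rho)}=\frac{i+1-y}{(i+1)(1-\rho)},
$$

the $\chi^2$-divergence of the first law from the second is $\rho/\{(1-\rho)(i+1)\}$. This bounds their squared Hellinger distance. By the triangle inequality, the Hellinger distance between $\mathrm{Bin}(i,\rho)$ and $\mathrm{Bin}(i',\rho)$ is at most $C|i-i'|/q^{21}$ when $i,i'\ge q^{42}$.

Squared Hellinger distances are subadditive over products, and the Hellinger distance bounds TV. Condition on the marks and the initial states. It follows that $(x,Y)$ is within $m^C/q$ in TV of $(x,Y^*)$, where, conditionally independently,

$$
Y_t^*\sim\mathrm{Bin}\big(B_t+\phi_t(b(\theta,x)),\rho\big).\tag{8}
$$

**Removing the dependence of $B$ on $x$.** Given which ordinary sources are active, the law of $B$ depends only on how many are. Given $x$, this number is $\sum_ix_i$ plus an independent $\mathrm{Bin}((m^3M)^2,\pi)$ variable. By (6), its conditional law is within $Cm^{-3}$ of its unconditional law. At this cost in TV, we may replace $B$ in (8) by a copy $B'$ independent of $x$. Call the resulting observations $Y^\circ$. For $K$ large,

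$$
\mathrm{TV}\big((x,Y),(x,Y^\circ)\big)\le m^{-2}.\tag{9}
$$

Define $\mathrm{Enc}(o)$ by drawing $b=\mathrm{enc}(o)$, simulating $B'$, and drawing $\mathrm{Bin}(B'_t+\phi_t(b),\rho)$ for each $t$. The required $\mathrm{Ber}(\pi)$ variables are obtained by simulating sources. Define $\mathrm{Lat}(X)$ by recording which sources contain an infection at time $R$, and applying $\mathrm{lat}$. On the event of Lemma C.1 it equals $\mathrm{lat}(x)$. Now (3) follows from (9) and Lemma 3.1.

**Decoding.** For $j\in[0:J]$, let $\bar Y_j$ be the average of $Y_t^\circ/\rho$ over the middle third of $[t_j,t_{j+1}]$. These windows lie in $[q^2,T]$ and have length at least $q^{12}/m^C$. On window $j$, $\phi_t(b)=\mu(b_1+\dots+b_j)$.

By (7), except with probability $1/q$, the process $B'_t$ agrees on these windows with the sum of $Z_t^{U_i,n}$ over its active sources. Activity is decided by time $R$, so it is independent of those variables. Given the active sources, the sum has a mean that is constant in time. It consists of at most $m^Cq^{42}$ cell counts per time step. Each is bounded by $m$, and is independent of all but $m^C$ others across cells and times.

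The average of this sum over a window therefore has conditional variance at most $m^Cq^{30}$. The binomial noise satisfies the same bound. Since $\mu\ge q^{16}$, Chebyshev's inequality shows that rounding

$$
(\bar Y_j-\bar Y_{j-1})/\mu
$$

recovers $b_j$ for every $j\in[1:J]$, except with probability $m^C/q$. Let $\mathrm{Dec}$ apply $\mathrm{dec}$ to these rounded values. Then (4) follows from (9) and Lemma 3.1.

**Cost.** All sizes are polynomial in $m$. The only constants that are not explicit are $\nu$ and $\mu$. The proof tolerates an error of $1/L$ in $\nu$, which moves $T$ and each $t_j$ by $\mathcal O(1)$, and an error of $\mathcal O(1)$ in $\mu$. Both constants are means of polynomially bounded variables that can be simulated in polynomial time. Monte Carlo estimation therefore reaches this accuracy in polynomial time, with probability at least $1-\varepsilon$. Simulating rational probabilities with fair bits adds an exponentially small error. ∎

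## D Lower bounds

Let $G:\{0,1\}^{k^2}\to\{0,1\}^{k^2+k}$ apply $G_k$ to $k$ independent inputs. Replacing the blocks one at a time shows that its output is indistinguishable from uniform by polynomial-size circuits. A uniform string lies in its range with probability at most $2^{-k}$. We apply Theorem 3.1 with $\varepsilon=1/k$, so that $N$ and $T$ are polynomial in $k$.

### D.1 Proof of Theorem 1.1(b)

**Smoothing.** Take $f(\xi)=G(\xi)$, with no parameter. Suppose that an algorithm has smoothing error at most $0.99$. By (4), its output satisfies $G(\mathrm{Lat}(\hat X))=\mathrm{Dec}(Y)$ with probability at least $0.01-\varepsilon$.

Given $o=G(\xi)$, run the algorithm on $\mathrm{Enc}(o)$. By (3) and (4), this input is within $\varepsilon$ of $Y$ in law, and it decodes to $o$ with probability at least $1-2\varepsilon$. We obtain a preimage of $o$ with probability at least $0.01-4\varepsilon$. A uniform string almost never has one, so this contradicts Assumption 1.

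**Likelihood.** Let $\Pi$ be the equal mixture of the law of $G(\xi)$ and the uniform law. Then

$$
\Pi(o)\ge2^{-k^2-1}\ \text{ on the range of }G,\qquad\Pi(o)=2^{-k^2-k-1}\ \text{ elsewhere}.\tag{10}
$$

Consider the simulator with parameter $(\theta_0,o)$ that returns a draw from $\Pi$ if $\theta_0=0$, and returns $o$ if $\theta_0=1$. Use version 1, so that every parameter gives an instance with identical agents. Let $p_*$ be the likelihood when all parameter bits are zero, and $p_o$ the likelihood for the parameter $(1,o)$.

Let $\mathcal E_o$ be the law of $\mathrm{Enc}(o)$ conditioned on decoding to $o$. By (3) and (4) at $(1,o)$, this conditioning changes the law by at most $2\varepsilon$. With $\mathcal E=\sum_o\Pi(o)\mathcal E_o$, we get

$$
\mathrm{TV}(p_o,\mathcal E_o)\le3\varepsilon,\qquad\mathrm{TV}(p_*,\mathcal E)\le3\varepsilon.
$$

The laws $\mathcal E_o$ have disjoint supports, so $\mathcal E(y)=\Pi(o)\mathcal E_o(y)$ on the support of $\mathcal E_o$.

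If two laws are within $3\varepsilon$ in TV, their ratio lies in $[1/2,2]$ with probability at least $1-9\varepsilon$ under either law. Hence, for $o\sim\Pi$ and $Y=\mathrm{Enc}(o)$, with probability $1-\mathcal O(\varepsilon)$,

$$
\Pi(o)/4\le p_*(Y)/p_o(Y)\le4\Pi(o).
$$

Choose $c>0$ so that $N^c\le\sqrt k$ for large $k$, and suppose that an algorithm has the accuracy stated in the theorem. Run it on $Y$ for both instances. The law of $Y$ is within $\varepsilon$ of $p_*$, and its law given $o$ is within $\varepsilon$ of $p_o$. Both answers are therefore accurate with probability at least $0.98-2\varepsilon$. Their difference then estimates $\log\Pi(o)$ to within $2\sqrt k+\log4$.

By (10), this decides whether $o$ is in the range of $G$ with probability at least $0.98-o(1)$. The error under each component of $\Pi$ is at most $0.04+o(1)$, which contradicts Assumption 1. ∎

### D.2 Proof of Proposition 4.1

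Let $f(1,\xi)$ be an output of $G$, and let $f(0,\xi)$ be a uniform string. Use version 2. By (3) and (4), the test that checks whether $\mathrm{Dec}(Y)$ is in the range of $G$ has errors summing to at most $3\varepsilon+2^{-k}$. Maximum likelihood minimizes this sum, which proves the first claim.

Composing a polynomial-time test with $\mathrm{Enc}$ gives a polynomial-size distinguisher for $G$. By (3) and Assumption 1, the acceptance probabilities of the test under the two values differ by at most $2\varepsilon+o(1)$. ∎

### D.3 Proof of Proposition 4.2

Use the simulator of Appendix D.2, with two changes to the network.

First, give $\theta$ an ordinary source with no barrier, and count it among the $M$ variables when fixing the number of dummies. It is now a latent $\mathrm{Ber}(\pi)$ variable, independent of the others.

Second, join its junction by a tube of length $2L$ to the root of a copy of $\mathrm{Tree}(q^{43})$ that starts free of infection. This region contains all but a fraction $m^C/q$ of the agents.

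By Lemma B.3(i), with probability $1-o(1)$ the new region is not reached before $2\nu L-\delta>T$. The new tube has at most $m^Cq^{12}$ agents. The analysis of $Y_{0:T}$ in Appendix C thus applies conditionally on $\theta$, with errors multiplied by at most $1/\pi$.

If $\theta=1$, the proof of Lemma C.1(iii) gives $X_{2T}=Z_{2T}$ on the new region. At least a fraction $\eta$ of its agents is then infected. If $\theta=0$, a path to the region must cross two tubes of length $L$ and then the new tube, which takes at least $4\nu L-3\delta>2T$ steps.

For a small constant $c\le\rho\eta/2$, the event $E$ therefore coincides with $\{\theta=1\}$ with probability $1-o(1)$. This gives the first claim. The test in Appendix D.2 predicts $\mathbb 1_E$ with vanishing error. Since conditional expectation minimizes the mean squared error, the second claim follows. The third follows by composing the forecast with $\mathrm{Enc}$ and applying Assumption 1. ∎
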